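# Interpolating noise with very deep input-connected networks: a sharp transition at the edge of chaos

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what a very deep input-connected random network learns when it is conditioned to pass exactly through $n$ noisy labels. We measure the excess log loss of its predictive distributions, summed over sample sizes up to $n$. The inputs have a bounded density on $[0,1]^d$, the labels have a conditional density of finite entropy, the hidden dimension is $D\ge4$, and the depth is at least $n^{13}$. The answer depends on the sign of the Lyapunov exponent $\lambda$. Consider first layers with a fixed, sufficiently large number of cosine units, Gaussian weights and a log-normal scale. If $\lambda<0$, the excess loss is at least linear in $n$. If $\lambda\ge0$, it is $o(n)$ for all bounded labels, and minimax up to logarithms in Gaussian regression at every Hölder smoothness. Deep Gaussian processes with squared-exponential kernels satisfy the same upper bounds when $\lambda\ge0$. When $\lambda<0$ they pay an additional $n^{1/(D+d+1)}$, up to logarithms, and this exponent is exact.

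---

Duvenaud et al. (2014) studied depth by treating a network as a prior on functions. They found that long compositions of Gaussian processes (GPs) degenerate. Following Neal (1995), they repaired this by giving every layer access to the input. Their analysis concerns draws from the prior, and leaves open which of the repaired priors are good for learning.

A natural guess is the *ordered* ones, in which a perturbation of a hidden layer dies out as it travels upward. We show that for interpolation under log loss the opposite holds. We condition the network to fit noisy data exactly, with no noise term in the likelihood, and measure its cumulative excess log loss, or *regret*. The table shows the regret on $n$ labels of pure Gaussian noise, for the two models of section 1 with hidden dimension $D\ge4$ and any depth $L\ge n^{13}$.

| | ordered, $\lambda<0$ | critical or chaotic, $\lambda\ge0$ |
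|---|---|---|
| finite cosine network | at least $cn$ | at most $(\log n)^C$ |
| squared-exponential deep GP | $n^{1/(D+d+1)}$ up to logarithms | at most $(\log n)^C$ |

The lower bounds hold for every data distribution that we consider (theorem 2.2). The upper bounds extend to regression with a $\beta$-Hölder signal, at the minimax extra cost up to logarithms, and give regret $o(n)$ for all bounded labels of finite entropy (theorem 5.2). Thus, on average over sample sizes, a very deep finite network learns such conditional distributions in Kullback–Leibler divergence **if and only if** $\lambda\ge0$.

The reason is that the network has to manufacture its own noise. Chaotic layers magnify minute uncertainties deep in the network into $n$ independent random numbers, and the top layers can give these numbers the right distribution. An ordered network forgets its deep layers, and the layers it remembers have too few degrees of freedom.

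## 1 Relating interpolation to density estimation

This section defines the two priors, their Lyapunov exponent, and the regret.

### 1.1 Two kinds of layer

Fix $d\ge1$, $D\ge4$ and $\sigma,w>0$. Write $z=(u,x)\in\mathbb R^D\times\mathbb R^d$, and set
$$\bar d=D+d,\qquad \gamma=\frac1{D+d+1},\qquad \Lambda=\log n .$$
Given i.i.d. layers $f^{(\ell)}:\mathbb R^{\bar d}\to\mathbb R^D$, the input-connected network is
$$F^{(0)}=0,\qquad F^{(\ell)}(x)=f^{(\ell)}\big(F^{(\ell-1)}(x),x\big).$$
Its output is the first coordinate of $F^{(L)}(x)$.

In a **deep GP**, the coordinates of a layer are independent centered GPs with kernel $\sigma^2\exp(-|z-z'|^2/2w^2)$. Each coordinate has the expansion $\sigma\sum_\alpha g_\alpha e_\alpha$, where the $g_\alpha$ are i.i.d. standard normal and
$$e_\alpha(z)=e^{-|z|^2/2w^2}\frac{(z/w)^\alpha}{\sqrt{\alpha!}},\qquad |e_\alpha|\le1,\qquad \|e_\alpha\|_{C^2(|z|\le r)}\le\Big(\frac{Cr}{\sqrt{|\alpha|}}\Big)^{|\alpha|}\quad(r\ge1,\ \alpha\ne0).\tag{1}$$
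The functions $\sigma e_\alpha$ are an orthonormal basis of the reproducing kernel Hilbert space (RKHS).

In a **finite network**, a layer is
$$f(z)=\varsigma\sqrt{2/K}\;W\cos(Vz+b),$$
with a fixed number $K\ge\binom{\bar d+3}{3}+D$ of units. The entries of $W$, $V$ and $b$ are respectively $\mathcal N(0,1)$, $\mathcal N(0,w^{-2})$ and uniform on $[0,2\pi]$, and $\log\varsigma\sim\mathcal N(\log\sigma,1)$. All are independent. This is the random-feature version of the GP layer (Rahimi and Recht, 2007), with a random scale.

### 1.2 The Lyapunov exponent

Let $J=\partial_uf(0)$, let $\xi$ be the length of its first column, and define $\lambda=\mathbb E\log\xi$. In both models $\lambda$ equals $\log(\sigma/w)$ plus a constant, so every sign occurs. For the deep GP, $\xi$ has the law of $(\sigma/w)\chi_D$.

Both models have three elementary properties.

**(P1)** The law of $f$ is invariant under translations of $z$, rotations of $u$, and rotations of the output. Hence the Jacobians along an orbit are i.i.d. and rotation invariant on both sides.

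**(P2)** The $C^2$ norm of $f$ on a unit ball has all moments, and $\|J^{-1}\|$ has a moment of some positive order. For the finite network, write $J=-\varsigma\sqrt{2/K}\,WM$ with $M=\operatorname{diag}(\sin b)V_u$, where $V_u$ consists of the first $D$ columns of $V$. The second claim follows because $WM$ has the law of a square Gaussian matrix times $(M^\top M)^{1/2}$.

**(P3)** Let $r_n=\Lambda$ for the deep GP and $r_n=n$ for the finite network. Then $\mathbb P(|f(z)|>r_n/3)$ decays faster than any power of $n$.

### 1.3 Regret

The data $(X_i,Y_i)$ are i.i.d. We always assume that $X$ has a density on $[0,1]^d$ bounded by some $B_0$, and that $Y$ has a conditional density $p(y|x)$ with $\mathbb E|\log p(Y|X)|<\infty$.

Put $k=\lceil n^\gamma\rceil$. Call $x_1,\dots,x_n$ *regular* if their pairwise distances are at least $n^{-4}$, and each cell of the grid of side $1/k$ contains at most $2B_0n/k^d$ of them. By union and Chernoff bounds, the inputs are regular with probability $1-O(n^{-2})$.

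Let $M_L(\cdot|x_{1:n})$ be the prior law of the $n$ outputs. Let $\hat p_i(\cdot|x)$ be the law of the output at $x$, given that the outputs at $X_1,\dots,X_i$ equal $Y_1,\dots,Y_i$. The regret is
$$R_{n,L}=\mathbb E\Big[\mathbf 1_{\rm reg}\,\mathrm{KL}\Big(\bigotimes_{i\le n}p(\cdot|X_i)\,\Big\|\,M_L(\cdot|X_{1:n})\Big)\Big]=\sum_{i=0}^{n-1}\mathbb E\big[\mathbf 1_{\rm reg}\,\mathrm{KL}\big(p(\cdot|X_{i+1})\,\|\,\hat p_i(\cdot|X_{i+1})\big)\big].\tag{2}$$
The second equality is the chain rule for relative entropy.

Throughout, $n$ is large and the inputs are regular. The constants $c,C>0$ may change from line to line. They may depend on the model and the data distribution, but not on $n$, $L$ or the inputs. *Polylogarithmic* means at most $\Lambda^C$. The *state* at depth $\ell$ is the vector $(F^{(\ell)}(x_i))_{i\le n}\in\mathbb R^{nD}$.

## 2 Formalizing a pathology of the ordered phase

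This section shows that an ordered prior puts almost all of its mass on a set of label vectors of very small volume.

**Lemma 2.1.** *Let $\lambda<0$ and $m<L$. Let $\tilde F$ be the network obtained by feeding $u=0$ into the last $m$ layers. There is $c_1>0$ such that, for every $x$,*
$$\mathbb P\big(|F^{(L)}(x)-\tilde F(x)|>e^{-c_1m}\big)\le Ce^{-cm}.$$

*Proof.* We claim that if $|u-u'|=r$, then $|f(u,x)-f(u',x)|$ is stochastically dominated by $r\xi$. For the GP it has the law of $\sigma(2-2e^{-r^2/2w^2})^{1/2}\chi_D\le r(\sigma/w)\chi_D$. For the finite network, apply
$$|\cos(t+\delta)-\cos t|\le|\delta|\,|\sin(t+\delta/2)|$$
to each unit. The phase $t+\delta/2$ is uniform and independent of $\delta$, so the right side has the law of the linearized increment. Since $W$ is Gaussian, only the length of the vector of increments matters, and the claim follows.

As $\lambda<0$, we have $\mathbb E\xi^s<1$ for some $s\in(0,1]$. The $s$-th moment of the distance after $m$ layers is at most $C(\mathbb E\xi^s)^m$. Apply Markov's inequality. ∎

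**Theorem 2.2.** *Let $m_n=n$ for the finite network and $m_n=n^\gamma/\log n$ for the deep GP. If $\lambda<0$, then $R_{n,L}\ge cm_n$ for every depth $L$. The same bound holds for every $\lambda$ when $L\le cm_n$.*

*Proof.* Take $m=\lfloor\delta m_n\rfloor$ for a small constant $\delta$. If $L\le m$, set $\tilde F=F^{(L)}$, and take $c_1=1$ if $\lambda\ge0$. We cover the likely values of $(\tilde F_1(x_i))_{i\le n}$ by cubes of side $2e^{-c_1m}$.

*Finite network.* Let $B_j=2+\varsigma_j+\|W_j\|+\|V_j\|$ for each layer of $\tilde F$. By Markov's inequality, $\prod_jB_j\le e^{Cm}$ outside an event of probability $e^{-m}$. Layer $j$ is bounded by $CB_j^2$ and is $CB_j^3$-Lipschitz. So on the remaining parameter set, the $O(m)$ parameters are bounded by $e^{Cm}$, and the output is $e^{Cm}$-Lipschitz in them. Hence $e^{Cm^2}$ cubes suffice.

*Deep GP.* By Gaussian tail bounds, the following hold for all layers of $\tilde F$ outside an event of probability $e^{-cm}$:

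- the hidden values at the $n$ inputs lie in a ball of radius $C\sqrt m$;
- the layer is $m$-Lipschitz on that ball;
- every coefficient satisfies $|g_\alpha|\le m+|\alpha|$.

By (1), the terms with $|\alpha|>4m\log m$ contribute at most $m^{-4m}$ on the ball. Errors grow by a factor of at most $m^{m+1}$ through the network. It therefore suffices to specify the other $O(m(m\log m)^{\bar d})$ coefficients to accuracy $m^{-4m}$. This takes $\exp(Cm(m\log m)^{\bar d+1})$ cubes.

In both cases the number of cubes is at most $e^{c_1mn/4}$ when $\delta$ is small. Enlarge each cube by $e^{-c_1m}$, and call the union $\mathcal A$. Its volume is at most $e^{-c_1mn/2}$. Lemma 2.1 and a union bound give $M_L(\mathcal A^c|x_{1:n})\le e^{-cm}$. The data, however, satisfy
$$\mathbb P(Y_{1:n}\in\mathcal A)\le\mathbb P\Big(\sum_i\log p(Y_i|X_i)>c_1mn/4\Big)+e^{-c_1mn/4}\to0 .$$
Now use $\mathrm{KL}(P\|M)\ge P(\mathcal A^c)\log(1/M(\mathcal A^c))-\log2$ and average over the inputs. ∎

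## 3 Programming a random network

The upper bounds come from lower bounds on $M_L$. In this section we show that if some hidden layer holds $n$ independent random numbers, the layers above it can turn them into labels with a prescribed conditional density.

### 3.1 Instructions and programs

An *instruction* is a map $\phi:\mathbb R^{\bar d}\to\mathbb R^D$ in which each coordinate is either a polynomial of degree at most 3 with coefficients in $[-2,2]$, or a function $\cos(\omega\cdot z+t)$ with $|\omega|\le2$. A *program* is a sequence of instructions, used as the layers of an input-connected network. Let $\mathcal B=\{|u|\le2r_n\}\times[0,1]^d$.

**Lemma 3.1.** *For each $A\ge1$ there is $C$ such that, for every instruction $\phi$ and every $T\ge1$,*
$$\mathbb P\big(\|f/T-\phi\|_{C^2(\mathcal B)}\le e^{-\Lambda^A}\big)\ge\exp(-\Lambda^CT^2).$$

*Proof. Deep GP.* Let $N=\lceil\Lambda^{A+2}\rceil$. Fix a Schwartz function $0\le\psi\le1$ with $\psi(0)=1$ whose Fourier transform is supported in the unit ball. Put
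$$h(z)=\phi(z)\big[1-(1-\psi(z/N))^N\big].$$
Then $\|h-\phi\|_{C^2(\mathcal B)}\le\Lambda^Ce^{-N}$. The Fourier transform of $h$ is supported in the ball of radius 3, and $|h(z)|\le N|\phi(z)|\psi(z/N)$. Hence the RKHS norm of $h$ is at most $C\|h\|_{L^2}\le\Lambda^C$.

The Cameron–Martin formula gives
$$\mathbb P(\|f-Th\|\le\delta)\ge e^{-T^2\|h\|^2_{\rm RKHS}/2}\,\mathbb P(\|f\|\le\delta)$$
for the $C^2(\mathcal B)$ norm (van der Vaart and van Zanten, 2008). Take $\delta=e^{-\Lambda^A}/2$. By (1), we have $\|f\|\le\delta$ whenever $|g_\alpha|\le e^{-N^2}$ for $|\alpha|\le N$ and $|g_\alpha|\le|\alpha|$ for $|\alpha|>N$. This event has probability at least $\exp(-CN^{\bar d+2})$.

*Finite network.* The cubic Taylor polynomials at $0$ of the functions $\cos(v\cdot z+b)$ span all cubic polynomials. Indeed, a linear functional that annihilates them also annihilates the Taylor polynomial of $e^{\mathrm iv\cdot z}$ for every $v$, and so is zero. Fix $\binom{\bar d+3}3$ pairs $(v_j,b_j)$ that give a basis.

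Let $\varepsilon=e^{-\Lambda^{A+1}}$. For a polynomial coordinate $\phi_a$, expanding $\phi_a(z/\varepsilon)$ in this basis gives
$$\phi_a(z)=\sum_jc_j\cos(\varepsilon v_j\cdot z+b_j)+O(\varepsilon n^4)\quad\text{in }C^2(\mathcal B),\qquad|c_j|\le C\varepsilon^{-3}.$$
Another $D$ units supply the cosine coordinates. So $T\phi$ is approximated by a layer with $\varsigma=T\varepsilon^{-3}$ and bounded $W,V$. The approximation survives any change of size $\varepsilon^5$ in $(\log\varsigma,W,V,b)$. This neighborhood has probability at least $\varepsilon^C\exp(-C\log^2(T/\varepsilon))$. ∎

**Lemma 3.2.** *Fix $A\ge1$ and a program of length $m\le n^2$. Consider those orbits of the program that stay in $|u|\le2r_n-1$ and along which every product of consecutive $u$-Jacobians has norm at most $e^{\Lambda^A}$. With probability at least $\exp(-\Lambda^C(m+T^2))$, a sequence of $m$ layers, the last divided by $T\ge1$, reproduces all these orbits to within $e^{-\Lambda^A}$. It also reproduces the $u$-Jacobian of the whole program along them to within $e^{-\Lambda^A}$.*

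*Proof.* Put $B=e^{2\Lambda^A}$ and $\delta=B^{-8}$. By lemma 3.1, with the stated probability each layer is within $\delta$ of its instruction in $C^2(\mathcal B)$. Let $P_{ij}$ be the product of the program's Jacobians from step $i+1$ to step $j$. The error after step $j$ is $\epsilon_j=\sum_{i\le j}P_{ij}\epsilon_i'$, where $|\epsilon_i'|\le\delta+B|\epsilon_{i-1}|^2$. By induction $|\epsilon_j|\le2B^2\delta$.

Each Jacobian therefore changes by at most $3B^3\delta$. Expanding their product bounds its change by $\sum_{r\ge1}m^rB^{r+1}(3B^3\delta)^r\le6B^6\delta$. ∎

On this event we say that the layers *realize* the program. By lemma 3.1, the same conclusion holds for layers multiplied by a factor in $[1/2,1]$.

### 3.2 Shaping noise

Fix $H=2^{\lceil\Lambda^5\rceil}$ and $\rho=H^{-10}$. Consider a $C^1$ curve in $\{|u|\le r_n+1\}$ that is a graph, of slope at most $2H$, over an interval $u_1\in[j\rho,(j+1)\rho]$ with $j\in\mathbb Z$. A *seed* is the law on such a curve under which $u_1$ is uniform. A state is *seeded at cost $E$* if its law is at least $e^{-E}$ times a mixture of products of $n$ seeds.

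A *template of size* $S\le n$ is a conditional density on $[-1,1]$ of the form
$$q(y|x)=\frac{s(y,x)}{\int_{-1}^1s(t,x)\,dt},\qquad s(y,x)=\sum_{j=1}^Sc_j\cos(\omega_j\cdot(y,x)+t_j),$$
where $\omega_j\in\frac\pi2\mathbb Z^{d+1}$, $|c_j|,|\omega_j|\le n$, and $s\ge n^{-4}$ on $[-1,1]\times[0,1]^d$. It follows that $q\ge n^{-6}/2$ and $|\partial_y\log q|\le n^7$.

**Lemma 3.3.** *For every template of size $S$ and every $T\ge1$, there is an event of probability at least $\exp(-\Lambda^C(S+T^2))$, involving at most $S\Lambda^C$ consecutive layers, with the following property. For every $x$, these layers map every seed to an output whose law is at least $(1-1/n)\,T^{-1}q(y/T|x)\,dy$ on $|y|\le T/2$.*

*Proof.* We use four coordinates of $u$ as registers: $v=u_1$, an answer $a$, an accumulator, and a work register. We need three subroutines.

*Cosines.* To compute $\cos(\omega\cdot(a,x)+t)$ with $|\omega|\le n$, write $\cos(2^{-j}(\omega\cdot(a,x)+t))$ into the work register, where $j=\lceil\log_2n\rceil$. Then apply $r\mapsto2r^2-1$ a total of $j$ times.

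*Soft sign.* Let $\mathrm{sg}$ be an iterate of $r\mapsto(3r-r^3)/2$. It is odd, and $r\le\mathrm{sg}(r)\le1$ on $[0,1]$. The fixed point $0$ is repelling and $\pm1$ are superattracting. So $O(\log(1/\delta))$ iterations give $|\mathrm{sg}(r)-\operatorname{sign}r|+|\mathrm{sg}'(r)|\le\delta$ for $\delta\le|r|\le1$.

*Doubling.* Let $\Delta(v)=2v-\operatorname{sign}v$. Its iterate $\Delta^j$ maps each dyadic subinterval of $[-1,1]$ of length $2^{1-j}$ affinely onto $[-1,1]$. The soft version $2v-\mathrm{sg}(v)$ preserves $[-1,1]$. If $|\Delta^jv|\le1-n^{-2}$, the earlier iterates are at distance at least $n^{-2}2^{-j}$ from $0$. At such points, for polylogarithmic $j$, polylogarithmically many instructions reproduce $\Delta^j$ and its derivative to any accuracy $e^{-\Lambda^C}$.

Let $\varepsilon=n^{-9}$. The program has three stages.

*Stage 1.* Divide $v$ by the least power of two exceeding $r_n+1$, and clear the other coordinates. Now $v$ is uniform on a dyadic subinterval of $[-1,1]$. Apply the polylogarithmic number of soft doublings that would map this interval onto $[-1,1]$. The exact result $v^*$ is uniform on $[-1,1]$, and we use it to parametrize the seed.

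*Stage 2.* Let $Q(v,x)$ be the $(1+v)/2$ quantile of $q(\cdot|x)$. It is $n^6$-Lipschitz in $v$. The function
$$G(v,a,x)=n^{-3}\Big(\frac{1+v}2\int_{-1}^1s(t,x)\,dt-\int_{-1}^as(t,x)\,dt\Big)$$
has the sign of $Q-a$, and $|G|\ge n^{-7}|Q-a|$. It is a sum of $O(S)$ cosines, each multiplied by $1$, $v$ or $a$, with coefficients of absolute sum at most 1. So it can be summed in the accumulator with $O(S\Lambda)$ instructions. Any consecutive part of this loop has Jacobian at most $n^C$, because $v$ and $a$ are unchanged and the work register is overwritten for each term.

Let $j_2=\lceil12\log_2n\rceil$. For $j=1,\dots,j_2$, replace $a$ by $a+2^{-j}\mathrm{sg}(G(v,a,x))$, using a soft sign with $\delta=n^{-7}2^{-j_2}$. Step $j$ points toward $Q$ and has length at most $2^{-j}$. Its length is at least $(1-\delta)2^{-j}$ unless $|a-Q|<2^{-j_2}$. By induction, $|a-Q|\le2^{-j}+\delta(1-2^{-j})$ after step $j$. At the end, $|a-Q|\le2n^{-12}$ and $|\partial a/\partial v|\le B$ for some $B\le e^{\Lambda^C}$.

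*Stage 3.* Choose a polylogarithmic $j_3$ with $2^{j_3}\ge n^{20}(B+1)$. Apply $j_3$ soft doublings to $v$, and output $a+\varepsilon v$.

We now choose the accuracy of the soft doublings, and after that the accuracy of realization. Lemma 3.2 applies because the program consists of polylogarithmically many loops and single instructions.

Let $I\subset[-1,1]$ be a dyadic interval of length $2^{1-j_3}$ with center $v_I$. For $v^*\in I$ with $|\Delta^{j_3}v^*|\le1-n^{-2}$, the realized output divided by $T$ is
$$Q(v_I,x)+\varepsilon\Delta^{j_3}v^*+\mathrm{err}(v^*),\qquad|\mathrm{err}|\le n^{-2}\varepsilon,\qquad|\mathrm{err}'|\le n^{-2}\varepsilon2^{j_3}.$$
So $I$ contributes density at least $\mathbb P(v^*\in I)/(2\varepsilon(1+n^{-2}))$ at each $y$ within $\varepsilon(1-2n^{-2})$ of $Q(v_I,x)$. Summing over $I$, the density at $|y|\le1/2$ is at least
$$\frac{\mathbb P\big(|Q(v^*,x)-y|\le\varepsilon(1-3n^{-2})\big)}{2\varepsilon(1+n^{-2})}\ge(1-4n^{-2})e^{-n^7\varepsilon}q(y|x)\ge(1-1/n)\,q(y|x).\qquad∎$$

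## 4 Generating noise

It remains to seed the state. We first spread its law over extremely small cubes of $\mathbb R^{nD}$, on which the $n$ hidden values are exactly independent. We then stretch these cubes into seeds.

### 4.1 Spreading the state over cubes

A layer is a Gaussian field, conditionally on $(\varsigma,V,b)$ in the finite case. So for $0<\eta\le1/2$ we can write $f_j=g_j+\eta h_j$, where $g_j/\sqrt{1-\eta^2}$ and $h_j$ are conditionally independent copies of the layer.

Fix a starting state, and condition on the $g_j$ and on any $(\varsigma,V,b)$. The *base orbit* is the orbit of the state under $g_1,\dots,g_m$. Let $A_j$ be the block-diagonal Jacobian of $g_j$ along it. Let $\Xi_j$ be the covariance of the values of $h_j$ at the $n$ points that enter layer $j$. To first order in $\eta$, the final state is Gaussian with covariance $\eta^2\Sigma_m$, where
$$\Sigma_0=0,\qquad\Sigma_j=A_j\Sigma_{j-1}A_j^\top+\Xi_j.\tag{3}$$

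**Lemma 4.1.** *Let $m\le n^C$, $E\ge m\Lambda^2$ and $\eta=e^{-3E}$. Suppose that $\|g_j\|_{C^2}\le n^C$ and $\mathbb E\|h_j\|_{C^2}^2\le n^C$ on the unit balls around the base orbit, and that $\Sigma_m\succeq e^{-E}I$. Then the conditional law of the final state is at least one half times a mixture of uniform laws on cubes of side $e^{-5E}$. These cubes lie within distance 1 of the final base state.*

*Proof.* Write the first-order term as $\eta\Sigma_m^{1/2}\zeta$, where $\zeta$ is standard normal in $\mathbb R^{nD}$. Decompose $h=(h_j)_j$ as $\sum_a\zeta_a\mathbb E[\zeta_ah]+h^\perp$. The field $h^\perp$ is independent of $\zeta$ and has no first-order effect. The fields $\mathbb E[\zeta_ah]$ have $C^2$ norm at most $n^C$ on the balls, and so does $h^\perp$ with probability at least $0.9$. Fix such an $h^\perp$, and let $U(\zeta)$ be the final state.

By the chain rule, the first two derivatives of the final state with respect to perturbations in these directions are at most $n^{Cm}\le e^E$. Hence, for $|\zeta|\le n$, the orbit stays within $o(1)$ of the base orbit, and
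$$\big\|(\eta\Sigma_m^{1/2})^{-1}DU(\zeta)-I\big\|\le C\eta e^{3E/2}=Ce^{-3E/2}.$$
So $U$ is injective on this ball, and $\det DU$ is constant up to a factor $1+o(1)$.

By the inverse function theorem, for $|\zeta|\le n/2$ the image of the ball of radius $n^{-3}$ around $\zeta$ contains the ball of radius $n^{-3}\eta e^{-E/2}/2$ around $U(\zeta)$. That ball contains the grid cube of side $e^{-5E}$ in which $U(\zeta)$ lies. The Gaussian density varies by a factor $1+o(1)$ on the first ball. So on each such cube, the image of the Gaussian measure restricted to $|\zeta|\le n$ is uniform up to a factor $1+o(1)$. These cubes carry mass $1-o(1)$. ∎

To bound $\Sigma_m$ from below, we raise its rank a little at a time.

**Lemma 4.2.** *Let $\Sigma,G\succeq0$, $\|G\|\le g$ and $0<\kappa\le1$. Let $V_1$ be spanned by eigenvectors of $\Sigma$ with eigenvalues at least $\epsilon$. Let $V_2\perp V_1$ be a subspace on which $v^\top Gv\ge\kappa g|v|^2$. Then at least $\dim V_1+\dim V_2$ eigenvalues of $\Sigma+G$ are at least $\frac\kappa9\min(\epsilon,g)$.*

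*Proof.* Take a unit vector $v=v_1+v_2\in V_1\oplus V_2$. If $|v_1|^2\ge\kappa/9$, then $v^\top\Sigma v\ge\kappa\epsilon/9$. Otherwise $|G^{1/2}v|\ge\sqrt{\kappa g}\,|v_2|-\sqrt g\,|v_1|\ge\sqrt{\kappa g}/3$. Apply the min-max principle. ∎

We also use Cartan's estimate, in the following standard form (see Nazarov et al., 2003). For each convex body $\mathcal U\subset\mathbb R^r$ there are a complex ball $\mathcal U'$ and a constant $C$ with this property. If $B\ge1$ and $\Psi$ is entire, with $\sup_{\mathcal U'}|\Psi|\le e^B$ and $\sup_{\mathcal U}|\Psi|\ge e^{-B}$, then $|\Psi|\ge e^{-CB}$ on at least half of the volume of $\mathcal U$.

**Lemma 4.3.** *In both models and for every $\lambda$, the law of the state at any depth $\ell\ge n^2$ is at least $1/4$ times a mixture of uniform laws on cubes of side $e^{-5n^5}$. On these cubes every $|u_i|\le2r_n$.*

*Proof.* We first show that every unit vector $c\in\mathbb R^n$ satisfies
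$$\sup_{|\omega|\le1}\Big|\sum_ic_ie^{\mathrm i\omega\cdot x_i}\Big|\ge n^{-6n}.\tag{4}$$
Choose $i$ with $|c_i|\ge n^{-1/2}$. For $j\ne i$, let $\omega_j$ have length $1/n$ and direction $x_i-x_j$. The function $\prod_{j\ne i}\sin(\omega_j\cdot(x-x_j))$ vanishes at each $x_j$ with $j\ne i$, and is at least $(n^{-5}/2)^{n-1}$ at $x_i$. It is a combination of exponentials with frequencies $|\omega|\le1$ and coefficients of absolute sum at most 1. This proves (4).

We apply lemma 4.1 with $E=n^5$ to the last $m=O(n)$ layers. By (P1)–(P3), with probability $1-o(1)$ its norm conditions hold, the base orbit stays in $|u|\le r_n$, and $\|A_j^{\pm1}\|,\|\Xi_j\|\le n^C$ for all $j$. It remains to show that $\Sigma_m\succeq e^{-n^5}I$ with probability $1-o(1)$.

*Deep GP.* One layer suffices. The variance of $\sum_ic_ih_a(z_i)$ is $\sigma^2\mathbb E|\sum_ic_ie^{\mathrm i\omega\cdot z_i}|^2$, where $\omega\sim\mathcal N(0,w^{-2}I_{\bar d})$. The sum is $n$-Lipschitz in $\omega$. So (4) bounds the variance below by $n^{-Cn}$.

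*Finite network.* Write (3) as $\Sigma_j=A_j(\Sigma_{j-1}+G_j)A_j^\top$, where $G_j=A_j^{-1}\Xi_jA_j^{-\top}$. Let $v=(v_i)_{i\le n}$ be a unit vector determined by the earlier layers, and suppose that every $|u_i|\le n$. We claim that $v^\top G_jv\ge e^{-n^3}$ with conditional probability at least $c$.

Let $(V_1,b_1)$ be the input parameters of the first unit. Let $J_i$ be the Jacobian of $g_j$ at $z_i$, and let $J_i'$ be the same Jacobian with the first unit deleted. Condition on all parameters except $(V_1,b_1)$. The argument for (P2) also applies to $J'_i$. So with probability at least $1/2$, the quantities $\|(J_i')^{\pm1}\|$, $\varsigma^{\pm1}$ and $\|W\|$ are all at most $n^C$. Then for some coordinate $a$, the vector with entries $(v_i^\top(J_i')^{-1})_a$ has length at least $n^{-C}$. Define
$$\Psi(V_1,b_1)=\Big(\prod_l\det J_l\Big)\sum_i\cos(V_1\cdot z_i+b_1)\,(v_i^\top J_i^{-1})_a .$$
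This function is entire, and is at most $e^{Cn^2}$ on any fixed complex ball. When $V_1=(0,\omega)$ we have $J_i=J_i'$. So (4) shows that $\sup|\Psi|\ge n^{-Cn}$ on $\mathcal U=\{|V_1|\le1\}\times[0,2\pi]$. By Cartan's estimate, $|\Psi|\ge e^{-Cn^2}$ on a subset of $\mathcal U$ of probability at least $c$. On $\mathcal U$ the product of determinants is at most $n^{Cn}$. Finally, $v^\top G_jv$ is at least $2\varsigma^2/K$ times the square of the sum in $\Psi$. This proves the claim.

Call a layer successful if the bound in the claim holds. After $r<nD$ successes, take $v$ to be the eigenvector of $\Sigma_{j-1}$ with the $(r+1)$-th largest eigenvalue. By lemma 4.2 and induction, if $r$ of the first $j$ layers are successful, then $r$ eigenvalues of $\Sigma_j$ are at least $e^{-2n^3j}$. For $m=Cn$ with $C$ large, there are $nD$ successes with probability $1-o(1)$. ∎

### 4.2 Stretching cubes into seeds

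The uniform law on a cube is a mixture of products of $n$ uniform laws on segments parallel to the first axis of $\mathbb R^D$. We follow one such segment $c_0(t)$, $t\in I$, parametrized at unit speed.

Let $g_1,\dots,g_m$ now be any $C^2$ maps of $\mathbb R^D$, with $m\le H$. Put $c_j=g_j\circ c_{j-1}$ and $a_j=|c_j'(t)|$. Let $P_{ij}=Dg_j\cdots Dg_{i+1}$ along the orbit of $t$. Call $t$ *good* if:

1. $a_{j-1}\le Ha_j$, $\ a_j\le Ha_m$ and $\|P_{ij}\|\le Ha_j/a_i$ for all indices $0\le i\le j\le m$ for which these are defined;
2. $\|D^2g_j\|\le H$ within distance 1 of $c_{j-1}(t)$, for all $j$;
3. $|c_{m,1}'(t)|\ge a_m/H$, $\ |c_m(t)|\le r_n$ and $\operatorname{dist}(t,\partial I)\ge1/a_m$.

**Lemma 4.4.** *If a fraction $\theta$ of $I$ is good, then the image under $c_m$ of the uniform law on $I$ is at least $(1-1/H)\theta$ times a mixture of seeds.*

*Proof.* Fix a good $t$ and put $r=2H\rho/a_m$. For $|t'-t|\le r$,
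$$c_j'(t')-c_j'(t)=\sum_{i\le j}P_{ij}\big[Dg_i(c_{i-1}(t'))-Dg_i(c_{i-1}(t))\big]c_{i-1}'(t').$$
Suppose inductively that $|c_i'|\le2a_i$ on this interval for all $i<j$. The displacements are then at most $2a_ir\le4H^2\rho<1$, and the sum has norm at most
$$\sum_{i\le j}\frac{Ha_j}{a_i}\cdot H\cdot4a_{i-1}^2r\le8mH^5\rho\,a_j\le8H^{-4}a_j .$$
This closes the induction.

In particular, $c_{m,1}'$ is constant on $[t-r,t+r]$ up to relative error $8H^{-3}$. So $c_{m,1}$ maps a subinterval containing $t$ diffeomorphically onto an interval $[j\rho,(j+1)\rho]$. The image of the uniform law on this subinterval is at least $1-1/H$ times a seed. The interiors of these subintervals are components of preimages of disjoint open intervals. They are therefore equal or disjoint, and they cover almost every good point. ∎

We apply the lemma to $n$ segments at once. Suppose that the maps are random and that each segment has expected bad fraction at most $n^{-2}$. With probability at least $1-2/n$, the bad fractions sum to at most $1/2$. On that event, **the image of the product law is at least $1/3$ times a mixture of products of seeds.**

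### 4.3 At and beyond the edge of chaos

When $\lambda=0$, the layers do not stretch on average. We supply the missing stretch by a change of measure whose total cost is polylogarithmic.

**Proposition 4.5.** *In both models, if $\lambda\ge0$, the state at any depth $\ell\ge2n^{12}$ is seeded at cost $\Lambda^C$.*

*Proof.* Let $m=n^{12}$, and apply lemma 4.3 at depth $\ell-m$. For $j=1,\dots,m$ put
$$\epsilon_j=\frac{\Lambda^2}{\sqrt{m-j+\Lambda^4}}\le1,\qquad\text{so that}\quad\sum_j\epsilon_j^2\le C\Lambda^5.$$
Let $\Pi$ be the law of the last $m$ layers, and define a tilted law $\Pi'$ as follows. In the finite network, add $\epsilon_j$ to $\log\varsigma_j$. In the deep GP, multiply by $e^{\epsilon_j}$ those coefficients $g_\alpha$ of layer $j$ with $|\alpha|\le\Lambda^4$. In both cases $\mathrm{KL}(\Pi'\|\Pi)\le\Lambda^C$. The positive part of $\log(d\Pi'/d\Pi)$ has $\Pi'$-mean at most $\mathrm{KL}(\Pi'\|\Pi)+1$. So $d\Pi'/d\Pi\le e^{\Lambda^C}$ on a set of $\Pi'$-probability at least $3/4$. It therefore suffices to show that, under $\Pi'$, a uniform point of a given segment is good with probability at least $1-n^{-2}$.

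In the finite network, layer $j$ now has the law of $e^{\epsilon_j}f$. In the deep GP, (1) shows that at any point of $\mathcal B$ the covariance of its value and Jacobian is within $e^{-\Lambda^4}$ of that of $e^{\epsilon_j}f$, which is nondegenerate. The two laws are then within $Ce^{-\Lambda^4}$ in total variation. By (P3), outside an event of probability $o(n^{-3})$, we may treat the values and Jacobians along one orbit as independent, with the laws they have under $e^{\epsilon_j}f$. The moments of the $C^2$ norm remain bounded, because adding an independent centered field to the tilted GP layer gives $e^{\epsilon_j}f$.

By (P1), $\log(a_j/a_{j-1})=\epsilon_j+\log\xi_j$, where the $\xi_j$ are independent copies of $\xi$. By (P2), $\log\xi$ has an exponential moment, and its mean is $\lambda\ge0$. Bernstein's inequality gives, with probability at least $1-n^{-3}$ and for all $t\le m$,
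$$\log\frac{a_m}{a_{m-t}}\ge\sum_{j>m-t}\epsilon_j-C\Lambda\sqrt t\ge\Lambda^2\sqrt t-2\Lambda^4 .$$
Hence $a_j\le Ha_m$ for all $j$. Also $a_m\ge e^{n^6}$, so the boundary condition excludes a negligible part of the segment.

The matrix $P_{ij}$ is rotation invariant on the right and independent of $c_i'$. The ratio $a_j/(a_i\|P_{ij}\|)$ is at least the absolute cosine of the angle between $c_i'$ and a top right singular vector of $P_{ij}$. So it is less than $1/H$ with probability at most $C/H$. The same bound applies to $|c_{m,1}'|/a_m$, since the direction of $c_m'$ is uniform. By (P2), each of the conditions $a_{j-1}\le Ha_j$ and $\|D^2g_j\|\le H$ fails with probability at most $CH^{-c}$. Property (P3) controls $|c_m|$. Since $m^2H^{-c}=o(n^{-3})$, a union bound completes the proof. ∎

### 4.4 Ordered deep Gaussian processes

An ordered deep GP can be forced to stretch, at a polylogarithmic cost per layer. To match theorem 2.2, we must spread the state using only about $k=\lceil n^\gamma\rceil$ layers. We do so by scrambling the hidden values repeatedly. The $k^{\bar d}$ low-order modes of successive layers then act in new directions.

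**Proposition 4.6.** *For the deep GP with any $\lambda$, the state at any depth $\ell\ge n$ is seeded at cost $n^\gamma\Lambda^C$.*

*Proof.* Let $\nu$ be the least power of two exceeding $n^{10}$. A *round* is the program
$$u_a\mapsto\cos\theta_a,\qquad\theta_a=\nu u_a+P_a(x),\qquad a=1,\dots,D,$$
followed by one identity instruction. It has length $O(\Lambda)$: add $P_a/\nu$, take the cosine, and iterate $r\mapsto2r^2-1$. The $P_a$ are quadratic polynomials, drawn afresh in each round. Their coefficients are independent $\mathcal N(0,n^{18})$ variables, conditioned to be at most $n^{10}$ in absolute value.

Use the decomposition of section 4.1 with $E=k\Lambda^5$. Draw the polynomials for $Ck\Lambda$ rounds, and condition the layers $g_j$ to realize each round with accuracy $e^{-\Lambda^2}$. By lemma 3.2, the prior law of the $g_j$ is at least $e^{-k\Lambda^C}$ times the resulting law. We work under the latter. By (P3), we may assume that the starting state satisfies $|u_i|\le r_n$.

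*Step 1: the phases are almost independent in triples.* For any three inputs, there is a quadratic with coefficients $O(n^8)$ that equals 1 at one of them and 0 at the other two. So, before the negligible conditioning, a nonzero integer combination of three values of $P_a$ is Gaussian with standard deviation at least $cn$. Given the past, every nonconstant Fourier coefficient of three phase vectors $\theta_i,\theta_j,\theta_l$ is therefore $O(e^{-cn^2})$.

The moments in step 3 are expectations of trigonometric polynomials in at most three phase vectors, with coefficients of absolute sum at most $n^C$. We may compute them as if the phases were independent and uniform. Also, with probability $1-o(1)$, we have $|\sin\theta_{ia}|\ge n^{-4}$ for all $i,a$ in all rounds.

*Step 2: features.* Let $A$ be the Jacobian of a round, so that $A=\operatorname{diag}(-\nu\sin\theta_{ia})+O(e^{-\Lambda^2})$. Let $\Xi$ be the covariance contributed by its final layer. By (3), the round replaces $\Sigma$ by a matrix that is at least $A(\Sigma+A^{-1}\Xi A^{-\top})A^\top$.

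Let $\mathsf T_j$ be the Chebyshev polynomials. For $a\le D$, $\alpha\in\{1,\dots,k\}^D$ and $\alpha'\in\{0,\dots,k-1\}^d$, consider the vector field whose only nonzero coordinate is the $a$-th, equal to
$$k^{-\bar d/2}(1-u_a^2)\prod_{b\le D}\sqrt2\,\mathsf T_{\alpha_b}(u_b)\prod_{b\le d}\mathsf T_{\alpha_b'}(x_b)\cdot e^{-|z|^2/2w^2}\sum_{j\le k}\frac{(|z|^2/2w^2)^j}{j!}.$$
The last factor is $1+O(e^{-k})$ on bounded sets. The field is $e^{-|z|^2/2w^2}$ times a polynomial of degree $O(k)$ with coefficients at most $e^{Ck}$. By (1), its RKHS norm is at most $e^{Ck\Lambda}$. If $y\in\mathbb R^{nD}$ lists its values at the $n$ points, the Cauchy–Schwarz inequality gives $yy^\top\preceq e^{Ck\Lambda}\Xi$.

Summing over the fields, we obtain $A^{-1}\Xi A^{-\top}\succeq e^{-Ck\Lambda}\tilde\Gamma$, where $\tilde\Gamma=\nu^2\sum A^{-1}yy^\top A^{-\top}$. On the event of step 1, $\|\tilde\Gamma-\Gamma\|=o(1)$. Here $\Gamma\succeq0$ is block diagonal in $a$, with entries
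$$\Gamma_{ia,ja}=\Omega_{ij}\sin\theta_{ia}\sin\theta_{ja}\;k^{-D}\sum_\alpha\varphi_\alpha(\theta_i)\varphi_\alpha(\theta_j),$$
where
$$\varphi_\alpha(\theta)=\prod_b\sqrt2\cos(\alpha_b\theta_b),\qquad\Omega_{ij}=\prod_{b\le d}\frac1k\sum_{r<k}\mathsf T_r(x_{ib})\mathsf T_r(x_{jb}).$$
These entries are bounded, so $\|\tilde\Gamma\|\le Cn$.

*Step 3: two moments.* Since $\cos^2t+\cos^22t\ge7/16$, we have $\Omega_{ii}\ge c$. The Dirichlet kernel bound gives $|\Omega_{ij}|\le C\prod_b(1+k|x_{ib}-x_{jb}|)^{-1}$. Regularity of the inputs then gives $\sum_j\Omega_{ij}^2\le Cnk^{-d}$.

For $i\ne j$, the entry $\Gamma_{ia,ja}$ is odd in each of $\theta_{ia}$ and $\theta_{ja}$. So $\mathbb E\Gamma$ and $\mathbb E\Gamma^2$ are diagonal for uniform phases. The $\varphi_\alpha$ are orthonormal, and $\mathbb E[\sin^2\theta_a\,\varphi_\alpha^2]\ge1/4$. Therefore
$$\mathbb E\Gamma\succeq cI,\qquad\mathbb E\Gamma^2\preceq C(1+nk^{-\bar d})I\preceq CkI .$$
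Let $\bar\Gamma$ be $\Gamma$ with its eigenvalues truncated at $C_1k$. Since $\min(t,C_1k)\ge t-t^2/(4C_1k)$, a large constant $C_1$ gives $\mathbb E\bar\Gamma\succeq c_2I$ for some $c_2>0$.

*Step 4: raising the rank.* We keep a count $s$ of uncontrolled directions, starting from $s=nD$. Let $P$ project onto the $s$ lowest eigenvectors of the current $\Sigma$. Let $V_2$ be spanned by the eigenvectors of $P\bar\Gamma P$ with eigenvalues above $c_2/2$. Given the past,
$$c_2s\le\mathbb E\operatorname{tr}P\bar\Gamma P\le C_1k\,\mathbb E\dim V_2+c_2s/2 .$$
Hence $\mathbb E\dim V_2\ge cs/k$. Replace $s$ by $s-\dim V_2$. After $Ck\Lambda$ rounds, $s=0$ with probability $1-o(1)$.

On $V_2$ the quadratic form of $\tilde\Gamma$ is at least $c_2/4$. Apply lemma 4.2 with $G=e^{-Ck\Lambda}\tilde\Gamma$ and $\kappa=c/n$. A lower bound $\epsilon$ on the $nD-s$ controlled eigenvalues becomes $n^{-C}\min(\epsilon,e^{-Ck\Lambda})$ after the round. So at the end $\Sigma\succeq e^{-Ck\Lambda^2}I$. We have used $O(k\Lambda^2)$ layers, and lemma 4.1 gives cubes of side $e^{-5k\Lambda^5}$.

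*Step 5: stretching.* Realize $m=\lceil k\Lambda^6\rceil$ further programs $u\mapsto(\cos(\nu u_1+t),0,\dots,0)$, with independent uniform phases $t$ and accuracy $e^{-\Lambda^2}$. This costs $k\Lambda^C$. Treat each realized program as one map in lemma 4.4. It has $O(\Lambda)$ layers, so its second derivative is at most $H$ on the relevant balls.

Along a given orbit, all the sines $|\sin(\nu u_1+t)|$ exceed $n^{-4}$ with probability $1-O(mn^{-4})$. Each Jacobian is then within $e^{-\Lambda^2}$ of a matrix whose only nonzero entry is the top-left one, of size at least $n^6$. So the tangent stays within angle $Ce^{-\Lambda^2}$ of the first axis, and
$$a_j/a_{j-1}\ge(1-Ce^{-\Lambda^2})\|Dg_j\|\ge e .$$
In particular $a_m\ge e^{k\Lambda^6}$. Conditions 1–3 follow, except on a negligible part of the segment. Lemma 4.4 completes the proof. In total we have used $k\Lambda^C\le n$ layers. ∎

## 5 Removing the pathology

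We now combine seeding with shaping. Define
$$N_n=\begin{cases}1&\text{in either model, if }\lambda\ge0,\\ n^\gamma&\text{for the deep GP, if }\lambda<0.\end{cases}$$
The first result is a pointwise bound on the marginal likelihood. It assumes nothing about how the labels were generated.

**Theorem 5.1.** *In the cases above, let $L\ge n^{13}$ and let the inputs be regular. For every template $q$ of size $S$ and every $T\ge1$,*
$$M_L(dy|x_{1:n})\ge\exp\big(-\Lambda^C(S+T^2+N_n)\big)\prod_{i=1}^n\frac1Tq\Big(\frac{y_i}T\Big|x_i\Big)\,dy\qquad\text{on }[-T/2,T/2]^n.$$
*The constant $C$ does not depend on $q$ or $T$.*

*Proof.* Use lemma 3.3 for the top layers, and proposition 4.5 or 4.6 for the state beneath them. That state is independent of the top layers. Given the top layers, a product of seeds is mapped to $n$ independent outputs. Multiply the $n$ density bounds and use $(1-1/n)^n\ge1/4$. ∎

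**Theorem 5.2.** *Consider either model with $\lambda\ge0$, or the deep GP with $\lambda<0$, under the assumptions of section 1. The following hold uniformly over $L\ge n^{13}$.*

*(a) If $Y$ is bounded, then $R_{n,L}/n\to0$.*

*(b) Suppose that $Y=f_0(X)+\sigma_0Z$, where $\sigma_0>0$ and $Z$ is an independent standard normal. For every $\beta>0$, uniformly over $f_0$ in a $\beta$-Hölder ball,*
$$R_{n,L}\le\big(n^{d/(2\beta+d)}+N_n\big)(\log n)^C .$$
*If $f_0$ is constant, then $R_{n,L}\le N_n(\log n)^C$.*

*Proof.* (a) Fix $T\ge1$ with $|Y|\le T/2$, and let $p_T(y|x)=Tp(Ty|x)$. Clip $p_T$ to $[1/B,B]$ and normalize it on $[-1,1]$. The normalizer is at most $1+2/B$. So the expected divergence from $p_T$ to the result is at most
$$\mathbb E\log^+\big(p_T(Y/T|X)/B\big)+2/B,$$
which tends to $0$ as $B\to\infty$.

Extend the clipped function to $(\mathbb R/4\mathbb Z)^{d+1}$ with values in $[1/B,B]$. Its Fejér means stay in this range, and converge almost everywhere along a subsequence. By dominated convergence, for each $\epsilon>0$ there is a fixed $q$ with expected divergence at most $\epsilon$, and it is a template for all large $n$. Theorem 5.1 gives $R_{n,L}\le n\epsilon+O(N_n\Lambda^C)$.

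(b) Let $N=\lceil n^{1/(2\beta+d)}\rceil$. Extend $f_0$ to a Hölder function of period 4. Jackson's theorem gives a uniformly bounded trigonometric polynomial $\tilde f$ of degree $N$ with $\|\tilde f-f_0\|_\infty\le CN^{-\beta}$.

Put $T=\Lambda$, and let $\phi_0$ be the $\mathcal N(0,\sigma_0^2)$ density. Its periodization with period $4T$, evaluated at $Ty-\tilde f(x)$, is
$$\frac1{4T}\sum_{l\in\mathbb Z}e^{-(\pi l\sigma_0/2T)^2/2}\cos\Big(\frac{\pi ly}2-\frac{\pi l\tilde f(x)}{2T}\Big).$$
Keep the terms with $|l|\le\Lambda^2$, and expand each in powers of $\tilde f$ up to order $\Lambda^2$. The total error is $o(n^{-4})$. Adding $2n^{-4}$ gives the numerator of a template $q$ of size at most $N^d\Lambda^C$, which satisfies
$$T^{-1}q(y/T|x)\ge(1-1/n)\,\phi_0(y-\tilde f(x))\qquad\text{for }|y|\le T .$$

Apply theorem 5.1 with this template when $\max_i|Y_i|\le\Lambda/2$. The opposite event has probability $O(ne^{-c\Lambda^2})$. On it, use the uniform template with $T=\lceil2\max_i|Y_i|\rceil$. The log likelihood ratio is then at most $n^C(1+\max_iY_i^2)$, so this event contributes $o(1)$. Altogether,
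$$R_{n,L}\le(N^d+N_n)\Lambda^C+CnN^{-2\beta}.$$
For constant $f_0$, take $\tilde f=f_0$ and $N=1$, and the last term is absent. ∎

These bounds also describe individual interpolating networks.

**Corollary 5.3.** *In either case of theorem 5.2, let $\epsilon_n=R_{n,L}/n+n^{-2}$. Condition the network on the first $i$ observations, where $i$ is uniform on $\{0,\dots,n-2\}$. Let $F$ be the output function of one posterior draw, and let $\hat f(x)$ be a posterior median of the output at $x$. Both interpolate these observations.*

*(a) For every measurable $\phi$ with $|\phi|\le1$,*
$$\mathbb E\Big(\int\phi(x,F(x))\,dP_X(x)-\mathbb E\phi(X,Y)\Big)^2\le C\sqrt{\epsilon_n}.$$

*(b) In Gaussian regression, $\mathbb E\min\{1,|\hat f(X)-f_0(X)|^2\}\le C\epsilon_n$ for a fresh input $X$.*

*Proof.* Let $t_i$ be the total variation distance between $p(\cdot|X_{i+1})$ and $\hat p_i(\cdot|X_{i+1})$. By (2) and Pinsker's inequality, $\frac1n\sum_{i<n}\mathbb Et_i^2\le C\epsilon_n$.

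For (a), center $\phi$ and write the square as an expectation over two fresh inputs. Replace the values of $F$ at these inputs, one after the other, by true labels. This changes the joint law by at most $\mathbb Et_i+\mathbb Et_{i+1}+O(n^{-2})$ in total variation, and makes the expectation zero.

For (b), the true conditional distribution function at $\hat f(X_{i+1})$ is within $t_i$ of $1/2$. Hence $\min\{1,|\hat f-f_0|\}\le Ct_i$ at that input. ∎

So a single draw reproduces the joint law of inputs and noisy labels, while the median of the draws removes the noise.

For uniform inputs, every estimator has worst-case squared error at least $cn^{-2\beta/(2\beta+d)}$ over a $\beta$-Hölder ball (Tsybakov, 2009). Clipping $\hat f$ and using part (b) shows that the worst-case regret is at least $cn^{d/(2\beta+d)}$. Together with theorems 2.2 and 5.2, this determines the worst-case regret of the deep GP at every depth $L\ge n^{13}$. Up to logarithmic factors, it is
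$$n^{d/(2\beta+d)}+\mathbf 1\{\lambda<0\}\,n^{1/(D+d+1)} .$$
In particular, the interpolating deep GP is nearly minimax at every smoothness exactly when $\lambda\ge0$.

## 6 Related work

**Very deep Gaussian processes.** Dunlop et al. (2018) proved that the standard architecture collapses for large lengthscales. Kozdoba and Mannor (2026) found the sharp threshold, which is $\lambda=0$ in our notation. The GP case of lemma 2.1 uses their bound on distances. For $\lambda>0$ they obtained an exchangeable limit, and noted that it is a mixture of i.i.d. laws. That limit does not depend on where the distinct inputs lie, so it cannot represent a conditional distribution. Perlino et al. (2026) proved that input connections prevent collapse. These results all concern the prior.

**Rates for deep priors.** Finocchio and Schmidt-Hieber (2023) and Castillo and Randrianarisoa (2024) obtained near-minimax contraction for deep GPs over compositional classes. They use a Gaussian noise likelihood, with hyperpriors on the structure or the lengthscales. Our deep GP has neither. We obtain predictive bounds from prior mass by the information-theoretic method described by Yang and Barron (1999).

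**Interpolating noisy data.** In fixed dimension, Laplace kernel interpolation is inconsistent (Rakhlin and Zhai, 2019). Specially designed singular or spiked kernels can attain optimal rates (Belkin et al., 2019; Haas et al., 2023). The closest result on random interpolating networks is due to Harel et al. (2024). They proved tempered overfitting for binary threshold networks, with binary labels from a noisy teacher. Nakkiran and Bansal (2020) conjectured from experiments that interpolating classifiers reproduce the label distribution. Theorem 5.2(a) and corollary 5.3(a) prove statements of this kind for posterior draws with real labels and no teacher. Theorem 2.2 shows that the log-loss version can fail. We know of no earlier theorem that locates the boundary at $\lambda=0$.

**Order and chaos.** Poole et al. (2016) described the two phases at infinite width. Xiao et al. (2020) found that very deep chaotic networks generalize poorly in the kernel regime, without input connections. Bauer et al. (2026) argued that chaos can regularize recurrent networks, and related this to benign overfitting.

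**Techniques.** Treating hidden units as registers is standard for narrow networks (Kidger and Lyons, 2020). The doubling subroutine is a form of bit extraction (Bartlett et al., 1998). Bailey and Telgarsky (2018) used folding maps and binary search to convert one noise distribution into another. The matrix in (3) is a discrete Malliavin covariance. Lemma 4.4 adapts the distortion estimates for standard pairs in hyperbolic dynamics (Dolgopyat, 2004).

## 7 Conclusions

Connecting the input to every layer prevents a very deep prior from collapsing, but a second pathology remains in the ordered phase: the prior assigns too little probability to noisy labels. For the finite cosine networks studied here, this prevents the average excess log loss from vanishing. For squared-exponential deep GPs it costs $n^{1/(D+d+1)}$ up to logarithms. In both models, with $D\ge4$ and polynomial depth, the cost falls to a polylogarithm as soon as $\lambda$ reaches zero.

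The guarantees are averages over sample sizes, and the lower bounds concern predictive distributions rather than point predictions. Theorem 2.2 shows that polylogarithmic regret requires polynomial depth, but we have not optimized the exponent 13. Our proofs for finite networks use the random layer scale. They also give no method for sampling the posterior efficiently.

## References

- B. Bailey and M. Telgarsky. Size-noise tradeoffs in generative networks. *NeurIPS*, 2018.
- P. Bartlett, V. Maiorov and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 1998.
- J. Bauer, C. Keup, J. Kadmon and M. Helias. Discrete signaling mediates chaotic regularization in recurrent neural networks. arXiv:2606.04426, 2026.
- M. Belkin, A. Rakhlin and A. Tsybakov. Does data interpolation contradict statistical optimality? *AISTATS*, 2019.
- I. Castillo and T. Randrianarisoa. Deep horseshoe Gaussian processes. arXiv:2403.01737, 2024.
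- D. Dolgopyat. Limit theorems for partially hyperbolic systems. *Transactions of the AMS*, 2004.
- M. Dunlop, M. Girolami, A. Stuart and A. Teckentrup. How deep are deep Gaussian processes? *JMLR*, 2018.
- D. Duvenaud, O. Rippel, R. Adams and Z. Ghahramani. Avoiding pathologies in very deep networks. *AISTATS*, 2014.
- G. Finocchio and J. Schmidt-Hieber. Posterior contraction for deep Gaussian process priors. *JMLR*, 2023.
- M. Haas, D. Holzmüller, U. von Luxburg and I. Steinwart. Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension. *NeurIPS*, 2023.
- I. Harel, W. Hoza, G. Vardi, I. Evron, N. Srebro and D. Soudry. Provable tempered overfitting of minimal nets and typical nets. *NeurIPS*, 2024.
- P. Kidger and T. Lyons. Universal approximation with deep narrow networks. *COLT*, 2020.
- M. Kozdoba and S. Mannor. How deep are deep GPs, really? A sharp threshold and a non-Gaussian limit for compositional GPs. arXiv:2606.08218, 2026.
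- P. Nakkiran and Y. Bansal. Distributional generalization: a new kind of generalization. arXiv:2009.08092, 2020.
- F. Nazarov, M. Sodin and A. Volberg. Local dimension-free estimates for volumes of sublevel sets of analytic functions. *Israel Journal of Mathematics*, 2003.
- R. Neal. *Bayesian Learning for Neural Networks*. PhD thesis, University of Toronto, 1995.
- F. Perlino, O. Hamelijnck, A. Johansen and T. Damoulas. Deep Gaussian processes on directed acyclic graphs. arXiv:2607.09645, 2026.
- B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein and S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. *NeurIPS*, 2016.
- A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NeurIPS*, 2007.
- A. Rakhlin and X. Zhai. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. *COLT*, 2019.
- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
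- A. van der Vaart and H. van Zanten. Reproducing kernel Hilbert spaces of Gaussian priors. *IMS Collections*, 2008.
- L. Xiao, J. Pennington and S. Schoenholz. Disentangling trainability and generalization in deep neural networks. *ICML*, 2020.
- Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 1999.
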